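# On the transient growth of Nesterov's accelerated method started from rest: sharp exponents for nearly quadratic problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **When started from rest, Nesterov's method with its conventional constant parameters has no transient growth on strongly convex quadratics. For general smooth strongly convex functions, the known bound is of order $\sqrt\kappa$, where $\kappa$ is the condition number. We study functions on $\mathbb R^n$ whose Hessian stays within a factor $1+\delta$ of a constant matrix. For fixed $n$ and $\delta\in(0,1]$, we prove that the worst-case growth of the distance to the minimizer is $\Theta(\kappa^{1/2-2^{-n}})$. The upper bound extends, up to a factor $\sqrt{\log\kappa}$, to all smooth strongly convex functions with bounded asymmetry about the minimizer. In dimension $O(\delta^{-2}\log\kappa)$, we construct an even, nearly quadratic function with growth $\Omega(\delta^4\sqrt\kappa)$. For these classes, the $\sqrt\kappa$ bound can therefore be improved by a power of $\kappa$ in every fixed dimension, but its order cannot be improved uniformly over the dimension.**

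*Index Terms*— **Convex optimization, Energy cascade, Lower bounds, Nesterov's accelerated method, Transient growth.**

## I. Introduction

Momentum speeds up gradient methods on ill-conditioned problems, but the iterates may travel far from the minimizer before they converge. Samuelson, Mohammadi, and Jovanović [1] showed that the worst-case transient growth of Nesterov's method is $\Theta(\sqrt\kappa)$ when the two initial iterates are arbitrary. Their lower bound uses a quadratic function and a nonzero initial velocity. The method is usually started from rest, with equal initial iterates. The same authors later showed that this initialization eliminates transient growth on quadratics [2, Theorem 3], while the upper bound for general functions remains of order $\sqrt\kappa$ [1]–[3].

In this paper, we ask how much of this benefit survives when the Hessian varies by a small fixed percentage. The answer depends on the dimension. In $\mathbb R^n$, the worst-case growth from rest has exponent exactly $1/2-2^{-n}$. The growth comes from a nonlinear cascade in which each mode passes energy to a much softer one. A matching upper bound shows that no other mechanism does better. In logarithmic dimension, the full order $\sqrt\kappa$ returns, even if the gradient is also required to be odd.

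The bounds of [1], [2] rely on integral quadratic constraints (IQCs) [4] and do not depend on the dimension. The same is true of the finite-horizon certificates in [5], which numerically exhibit growth from rest over the full smooth strongly convex class. Attia and Koren [6] found a different gap between quadratic and nonquadratic problems, concerning sensitivity to perturbations. One of our constructions prescribes a trajectory and then interpolates a function, following [7], [8]. Pokutta and Stellato [9] use this approach with superposed spirals to determine the asymptotic rate of Nesterov's method. Energy transfer from fast to slow modes is also a familiar phenomenon in nonlinear vibrations [10]. To our knowledge, the dimension-dependent exponents obtained here are new.

Section II defines the function classes and Section III states the results. Section IV constructs the examples, Section V proves the upper bounds, and Section VI lists open questions. Technical proofs are given in the appendix.

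## II. Motivation and background

Let $\mathcal F_m^L$ be the set of $m$-strongly convex functions with $L$-Lipschitz gradient, and assume that $\kappa:=L/m\ge2$. Nesterov's method with conventional parameters is

$$y^t=x^{t+1}+\beta(x^{t+1}-x^t),\qquad x^{t+2}=y^t-\tfrac1L\nabla f(y^t),\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.\tag{1}$$

For a class $\mathcal C\subset\mathcal F_m^L$, we define the transient growth from rest in dimension $n$ as

$$J_n(\mathcal C):=\sup\left\{\frac{\|x^t-x^\star\|}{\|x^0-x^\star\|}\ :\ f\in\mathcal C\text{ on }\mathbb R^n,\ \ x^0=x^1\ne x^\star,\ \ t\ge0\right\},\tag{2}$$

where $x^\star$ minimizes $f$.

Without restrictions on $f$, starting from rest does not help. Take $f(x)=Lx^2/2$ for $x\ge0$ and $f(x)=mx^2/2$ for $x\le0$, with $x^0=x^1=1$. Then $x^t=-(t-2)(1-1/\sqrt\kappa)^{t-1}$ for $t\ge1$, and the peak is asymptotic to $\sqrt\kappa/\mathrm e$. This elementary example is far from quadratic and highly asymmetric. We consider two classes that exclude it.

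We say that $f$ has *curvature between* the matrices $A$ and $B$ if $f(x)-\frac12x^TAx$ and $\frac12x^TBx-f(x)$ are convex. For twice differentiable $f$, this means $A\preceq\nabla^2f\preceq B$.

- The *nearly quadratic* class $\mathcal Q_\delta$ consists of all $f\in\mathcal F_m^L$ with curvature between $Q$ and $(1+\delta)Q$ for some $Q\succ0$.
- For $\sigma\ge1$, the *nearly symmetric* class $\mathcal S_\sigma$ consists of all $f\in\mathcal F_m^L$ such that $f(x^\star-z)-f(x^\star)\le\sigma\,(f(x^\star+z)-f(x^\star))$ for every $z$.

Thus $\mathcal Q_0$ is the class of quadratics, $\mathcal S_1$ is the class of functions that are even about their minimizer, and $\mathcal Q_\delta\subset\mathcal S_{1+\delta}$. Appending a term $mx_{n+1}^2/2$ shows that $1\le J_n\le J_{n+1}$ for these classes and their intersections. As usual, $m$ and $L$ are only bounds on the curvature. Both become exact in our examples if two decoupled quadratic coordinates are appended.

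*Notation:* Norms are Euclidean and $a_+:=\max\{a,0\}$. The symbols $c,C$ denote positive absolute constants that may change from line to line. In the proofs, $O(\cdot)$ hides only absolute constants, and we normalize $L=1$ and $x^\star=0$.

## III. Main results

*Theorem 1:* For method (1), every $n\ge1$, and every $\delta\in(0,1]$,

$$(c\delta)^n\,\kappa^{1/2-2^{-n}}\ \le\ J_n(\mathcal Q_\delta)\ \le\ Cn^{3/2}\,\kappa^{1/2-2^{-n}}.$$

In dimensions $1,2,3,4$, the exponents are $0,\frac14,\frac38,\frac7{16}$. Since $J_n(\mathcal Q_0)=1$, the exponent is discontinuous at $\delta=0$ whenever $n\ge2$. The upper bound on the exponent needs only approximate symmetry.

*Theorem 2:* For method (1), every $n\ge1$, and every $\sigma\ge1$,

$$J_n(\mathcal S_\sigma)\ \le\ C\sigma^2n^{3/2}\sqrt{\log\kappa}\ \kappa^{1/2-2^{-n}}.$$

By Theorem 1, this exponent is optimal for every fixed $n$ and $\sigma>1$.

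*Theorem 3:* For method (1), every $\delta\in(0,1]$, and every $n\ge C\delta^{-2}\log\kappa$,

$$c\,\delta^4\sqrt\kappa\ \le\ J_n(\mathcal Q_\delta\cap\mathcal S_1)\ \le\ \sqrt{2\kappa}.$$

Theorem 3 limits every dimension-free analysis. Refining the IQCs of [1] to exploit the initialization, an odd gradient, and a fixed relative bound on the Hessian variation cannot improve the order $\sqrt\kappa$. Theorem 1 shows that every such bound is then conservative by a factor of order at least $\kappa^{2^{-n}}$ in fixed dimension $n$.

Theorem 1 also locates the transition between these regimes. For fixed $\delta$, growth of order $\sqrt\kappa$ on $\mathcal Q_\delta$ requires $n\ge(1-o(1))\log_2\log\kappa$. Conversely, $n=\lceil\log_2\log\kappa\rceil$ already gives $\sqrt\kappa$ up to a polylogarithmic factor.

## IV. Lower bounds: Nearly quadratic problems

### A. Coupled oscillators

We first use the Moreau envelope to write (1) as a system of oscillators.

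*Lemma 1:* Let $\delta\in(0,1]$ and $\Omega=\mathrm{diag}(\omega_k)$ with $\omega_k\ge2/\sqrt\kappa$. Let $\phi:\mathbb R^n\to\mathbb R$ have a $(\delta/3)$-Lipschitz gradient with $\nabla\phi(0)=0$. Then there is $f\in\mathcal Q_\delta$, minimized at $0$ and even if $\phi$ is even, for which (1) is equivalent to

$$\xi^t=\xi^{t-1}+\Omega p^t,\qquad p^t=\beta p^{t-1}-\Omega\big(\xi^t+\nabla\phi(\xi^t)\big),\qquad t\ge2,\tag{3}$$

where $\xi^t:=\Omega x^t$ and $p^t:=x^t-x^{t-1}$. Each step of (3) has exactly one solution.

*Proof:* The function $F(x):=\frac12\|\Omega x\|^2+\phi(\Omega x)$ has curvature between $H:=(1-\delta/3)\Omega^2$ and $(1+\delta)H$, and $H\succeq I/(\kappa-1)$. Let

$$f(y):=\min_x\ \{F(x)+\tfrac12\|x-y\|^2\}.$$

The convex conjugates satisfy $f^*=F^*+\frac12\|\cdot\|^2$, and conjugation inverts curvature bounds. Hence $f$ has curvature between $Q:=(I+H^{-1})^{-1}\succeq I/\kappa$ and $(I+H^{-1}/(1+\delta))^{-1}$. The latter matrix is bounded by both $I$ and $(1+\delta)Q$. Finally, $y-\nabla f(y)$ is the unique solution $x$ of $x+\nabla F(x)=y$, which gives (3). ∎

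Note that $1-\beta\le2/\sqrt\kappa\le\omega_k$. Consider one coordinate of (3), with frequency $\omega$ and corresponding entry $d^t$ of $\nabla\phi(\xi^t)$. Its complex amplitude $Z^t:=\xi^t-\mathrm ip^t$ satisfies

$$(1-\mathrm i\omega)Z^t=\xi^{t-1}-\mathrm i\beta p^{t-1}+\mathrm i\omega d^t,\qquad\text{so}\qquad|Z^t|\le|Z^{t-1}|+\omega|d^t|.\tag{4}$$

We call the coordinate *free* when $d^t=0$. Then $|Z^t|$ does not increase. This also verifies $J_n(\mathcal Q_0)=1$ for the parameters in (1): an eigenvalue $\omega^2/(1+\omega^2)$ gives a free coordinate, and a mode with eigenvalue $1$ vanishes after one step.

### B. A cascade in fixed dimension

A mode of frequency $\omega$ survives for about $\omega^{-2}$ iterations. If its oscillation is rectified, it can push a mode of frequency about $\omega^2$ in one direction throughout its lifetime. Our rectifier is

$$\psi(\xi):=1-\cos\big((|\xi|-\tfrac14)_+\big).$$

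It vanishes on $[-\frac14,\frac14]$ and satisfies $0\le\psi\le2$ and $|\psi'|\le1$. Its derivative is $1$-Lipschitz.

*Lemma 2:* There are absolute constants $\theta\in(0,\frac1{100}]$ and $c_1\in(0,1)$ with the following property. Let $0<\varepsilon\le\frac1{18}$, $0<\omega\le\theta$, $\nu=\theta\omega^2$, and $1-\beta\le\nu$. Consider recursion (3) for $t\geq1$, with positions $(\xi,\eta)$, velocities $(p,q)$, and

$$\Omega=\mathrm{diag}(\omega,\nu),\qquad\phi(\xi,\eta)=-\varepsilon\,\psi(\xi)\sin\eta.$$

Let $Z=\xi-\mathrm ip$ and $W=\eta-\mathrm iq$, and suppose that $|Z^0|=1$ and $W^0=0$. Then, for $N=\lceil12/\omega^2\rceil$,

$$|Z^N|\le\tfrac14,\qquad|W^N|\ge c_1\varepsilon,\qquad\max_{t\le N}|\eta^t|\le\tfrac14|W^N|.$$

*Proof:* See Appendix A. ∎

*Proof of the lower bound in Theorem 1:* First suppose that $n\ge2$ and $\kappa^{2^{-n}}\ge\theta^{-2}$. Set

$$\omega_k:=\theta^{-1}\big(2\theta/\sqrt\kappa\big)^{2^{k-n}},\qquad k=1,\dots,n.$$

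Then $\omega_{k+1}=\theta\omega_k^2$, $\omega_n=2/\sqrt\kappa$, and $\kappa^{-2^{-n}}\le\omega_1\le\theta$. With $\varepsilon:=\delta/18$ and amplitudes $a_k>0$ chosen below, let

$$\phi(\xi):=-\varepsilon\sum_{k=1}^{n-1}a_k^2\,\psi(\xi_k/a_k)\sin(\xi_{k+1}/a_k).\tag{5}$$

Each term has a $3\varepsilon$-Lipschitz gradient, whatever the value of $a_k$. Terms whose indices have the same parity involve disjoint coordinates. Thus $\nabla\phi$ is $(\delta/3)$-Lipschitz and Lemma 1 applies.

Start from $\xi^1=(1,0,\dots,0)$ and $p^1=0$. Set $a_1=1$, $t_1=1$, and $t_{k+1}=t_k+\lceil12/\omega_k^2\rceil$. We define a trajectory on each interval $[t_k,t_{k+1}]$ in turn:

- Coordinates $k$ and $k+1$ follow the solution in Lemma 2, scaled by $a_k$.
- Coordinates below $k$ evolve freely.
- Coordinates above $k+1$ remain zero.

We then set $a_{k+1}:=|Z_{k+1}^{t_{k+1}}|\ge c_1\varepsilon a_k$. After time $t_n$, all coordinates evolve freely.

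On $[t_k,t_{k+1}]$, Lemma 2 and (4) give $|\xi_j^t|\le a_j/4$ for every $j\ne k$. Hence only the $k$th term of (5) contributes to the gradient. After $t_n$, no term contributes. The trajectory therefore solves (3), and by uniqueness it is the trajectory of (1).

At time $t_n$, we have $|\xi_n|\le a_n/4$, so $|p_n|\ge0.96a_n$. Each later step changes $p_n$ by at most $2\omega_na_n$. During the next $\lfloor1/(4\omega_n)\rfloor$ steps, $p_n$ keeps its sign and $|p_n|\ge0.46a_n$. Thus $\xi_n$ moves by at least $a_n/10$, and $\max_t|\xi_n^t|\ge a_n/20$. Since $\|x^0\|=1/\omega_1$,

$$J_n(\mathcal Q_\delta)\ \ge\ \frac{a_n\omega_1}{20\,\omega_n}\ \ge\ \frac{(c_1\varepsilon)^{n-1}}{40}\,\kappa^{1/2-2^{-n}}.$$

It remains to remove the initial assumptions. If $n=1$ or $\kappa<\theta^{-8}$, the claim follows from $J_n\ge1$. Otherwise, if $\kappa^{2^{-n}}<\theta^{-2}$, use the largest $n'<n$ with $\kappa^{2^{-n'}}\ge\theta^{-2}$. Then $n'\ge2$ and $\kappa^{2^{-n'}}<\theta^{-4}$, so $J_n\ge J_{n'}\ge\theta^4(c_1\varepsilon)^{n'-1}\sqrt\kappa/40$. ∎

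### C. An even example in logarithmic dimension

The function (5) is not even, and our amplitude estimate loses a constant factor at every stage. To avoid both drawbacks, we use a wave packet that slides from high to low frequencies with nearly constant energy.

We need Wells's extension theorem [11]; see also [12, Theorem 3.4]. Suppose that triples $(X_i,d_i,\phi_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfy, for all $i,j$,

$$\phi_j\le\phi_i+\tfrac12\langle d_i+d_j,X_j-X_i\rangle+\tfrac K4\|X_i-X_j\|^2-\tfrac1{4K}\|d_i-d_j\|^2.$$

Then some function $\phi$ with $K$-Lipschitz gradient satisfies $\phi(X_i)=\phi_i$ and $\nabla\phi(X_i)=d_i$. The hypothesis holds with $K=5\Gamma$ if, for all $i,j$,

$$\|d_i-d_j\|\le\Gamma\|X_i-X_j\|,\qquad|\phi_j-\phi_i-\langle d_i,X_j-X_i\rangle|\le\Gamma\|X_i-X_j\|^2.\tag{6}$$

*Lemma 3:* Let $M$ be an integer larger than a suitable absolute constant, and let $\sqrt\kappa\ge M^4$. There are $n=O(M^2\log\kappa)$ frequencies $\omega_k\ge2/\sqrt\kappa$ and a sequence $(\xi^t,p^t,d^t,\phi_t)_{1\le t\le T}$ such that:

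1. $p^1=0$, and (3) holds with $d^t$ in place of $\nabla\phi(\xi^t)$.
2. $\|\Omega^{-1}\xi^T\|\ge\sqrt\kappa\,\|\Omega^{-1}\xi^1\|/(32M^4)>0$.
3. The triples $(\xi^t,d^t,\phi_t)$ and $(-\xi^t,-d^t,\phi_t)$ together satisfy (6) with $\Gamma=O(1/M)$.

*Proof:* See Appendix B. ∎

*Proof of the lower bound in Theorem 3:* Choose $M=\lceil C/\delta\rceil$ so that $5\Gamma\le\delta/3$. If $\sqrt\kappa<M^4$, use $J_n\ge1$. Otherwise, extend the data of Lemma 3 to a function $\phi$, and replace it by $(\phi(\xi)+\phi(-\xi))/2$. This preserves the data and the Lipschitz bound, and it gives $\nabla\phi(0)=0$. Lemma 1 completes the proof. ∎

## V. An upper bound: Widths of sublevel sets

Let $f\in\mathcal S_\sigma$, normalized so that $f(0)=0$ and $\|x^0\|=1$. Set $g^t:=\nabla f(y^t)$ and $v^t:=x^{t+2}-x^{t+1}$. Then $v^{-1}=0$ and

$$v^t=\beta v^{t-1}-g^t,\qquad y^{t+1}-y^t=\beta v^t-g^t.$$

A gradient step gives $\|x^{t+2}\|\le\|y^t\|$ and $f(x^{t+2})\le f(y^t)$, so it suffices to bound $\|y^t\|$. We use a standard mechanical energy and its running sum,

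$$E_t:=f(y^t)+\tfrac12\|v^t\|^2,\qquad A_t:=1+\sum_{\tau=0}^tE_\tau,\qquad A_{-1}:=1.$$

*Lemma 4:* We have $E_0\le2f(x^0)\le1$ and

$$E_{t+1}\le E_t-\tfrac12\|g^t\|^2-\tfrac12(1-\beta^2)\|v^t\|^2.\tag{7}$$

Moreover, if $E_t>0$, then

$$\|y^t\|\le2A_t/\sqrt{E_t},\qquad-\langle v^t,z\rangle\le10A_t\quad\text{whenever }f(z)\le4E_t.\tag{8}$$

*Proof:* See Appendix C. ∎

In particular, $\|y^t\|^2\le2\kappa E_t\le2\kappa$, which is the upper bound in Theorem 3.

For $j\ge0$, define

$$h_j:=4^{-j},\qquad I_j:=\{t:\ h_j/4<E_t\le h_j\},\qquad K_j:=\{z:\ f(z)\le h_j,\ f(-z)\le h_j\}.$$

The sets $I_j$ are consecutive, possibly empty, intervals of time. The sets $K_j$ are decreasing symmetric convex bodies. By convexity and the definition of $\mathcal S_\sigma$, both $y^t$ and $x^{t+2}$ lie in $\sigma K_j$ for $t\in I_j$.

The next lemma treats a body whose directions are all either short or very long. The short directions dissipate the energy before the long ones can acquire it.

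*Lemma 5:* Suppose that $I_j$ is nonempty, with first element $a$. Let $S$ be a subspace such that $K_j$ contains $\{z\in S:\|z\|\le R\}$ and every point of $K_j$ is within distance $r$ of $S$. If

$$A_{a-1}+2h_j+800\sigma^2r^2\ \le\ R\sqrt{h_j}/50,\tag{9}$$

then $\sum_{t\in I_j}E_t\le h_j+800\sigma^2r^2$, and $\|y^t\|\le R$ for all $t\in I_j$.

*Proof:* See Appendix D. ∎

For a symmetric convex body $K$, let $w_k(K)$ be the largest radius of a centered ball of dimension $n-k+1$ contained in $K$. These are the Bernstein widths in increasing order. They are monotone under inclusion, $w_1$ is the inradius, and $w_n$ is the circumradius.

By John's theorem [13], there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset K\subset\sqrt n\,\mathcal E$. Its semiaxes $\ell_1\le\dots\le\ell_n$ satisfy $\ell_k\le w_k(K)\le\sqrt n\,\ell_k$. For $k<n$, let $S$ be the span of its $n-k$ longest axes. Then $K$ contains the centered ball of radius $w_{k+1}(K)/\sqrt n$ in $S$, and $K$ lies within distance $\sqrt n\,w_k(K)$ of $S$.

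*Proof of Theorem 2 and of the upper bound in Theorem 1:* Fix $T$ with $\|y^T\|\ge1$, and let $0\in I_{j_0}$ and $T\in I_{j_1}$. Put

$$\Lambda:=\max\Big\{1,\sum_{j=j_0}^{j_1}w_1(K_j)^2\Big\},\qquad D:=55000\,\sigma^2n^{3/2},\qquad D_j:=2^jD.$$

For $j_0\le j\le j_1$, define thresholds

$$r_{1,j}:=w_1(K_j),\qquad r_{k,j}:=(D_j\sqrt\Lambda)^{2^{k-1}}/D_j\quad(k\ge2).$$

They increase with $k$, and $r_{2,j}=D_j\Lambda$. For $k\ge2$, we have $r_{k+1,j}=D_jr_{k,j}^2$ and $r_{k,j+1}\ge2r_{k,j}$. Hence, for every $k\ge1$,

$$\max\Big\{1,\sum_{i=j_0}^jr_{k,i}^2\Big\}\ \le\ \frac43\,\frac{r_{k+1,j}}{D_j}.\tag{10}$$

Let $k_j$ be the largest $k\le n$ with $w_k(K_j)\le r_{k,j}$. It exists because $k=1$ qualifies. It is nondecreasing in $j$ because the bodies shrink while the thresholds with $k\ge2$ grow.

We claim that $\|y^T\|\le\sigma r_{n,j_1}$. If $k_{j_1}=n$, this follows from $y^T\in\sigma K_{j_1}$. Otherwise, we show by induction on $j\le j_1$ that

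$$\sum_{t\in I_j}E_t\le h_j+800n\sigma^2r_{k_j,j}^2.$$

This is trivial for empty $I_j$. For nonempty $I_j$, let $k=k_j<n$. John's ellipsoid provides a subspace as in Lemma 5, with $r=\sqrt n\,r_{k,j}$ and $R=r_{k+1,j}/\sqrt n$. By the induction hypothesis, the inequalities $k_i\le k$ for $i\le j$, and (10), the left side of (9) is at most

$$4+800n\sigma^2\sum_{i=j_0}^jr_{k,i}^2\ \le\ 1072\,n\sigma^2\,\frac{r_{k+1,j}}{D_j}.$$

The right side of (9) equals $1100\,n\sigma^2r_{k+1,j}/D_j$. Lemma 5 therefore completes the induction. At $j=j_1$, it also gives $\|y^T\|\le R\le r_{n,j_1}$, proving the claim.

With $\mu:=2^{n-1}$, the claim implies $\|y^T\|\le\sigma\Lambda^{\mu/2}(2^{j_1}D)^{\mu-1}$, including when $n=1$. Strong convexity gives $2^{j_1}\le\sqrt{2\kappa}/\|y^T\|$. Substituting and taking $\mu$th roots yields

$$\|y^T\|\ \le\ \sqrt{2\Lambda}\,D\,\kappa^{1/2-2^{-n}}.\tag{11}$$

It remains to bound $\Lambda$. Since $h_{j_0}<4E_0\le8f(x^0)\le f(8x^0)$, we have $w_1(K_j)\le8$ for $j\ge j_0$. Also, $j_1\le\frac12\log_2(2\kappa)$. Thus $\Lambda=O(\log\kappa)$, which proves Theorem 2.

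If $f\in\mathcal Q_\delta$ with $\delta\le1$, we may take $\sigma=2$. In this case, $w_1(K_j)^2\le2h_j/\lambda_{\max}(Q)$ and $h_{j_0}\le8f(x^0)\le8\lambda_{\max}(Q)$. Summing a geometric series gives $\Lambda\le22$, and (11) proves the upper bound in Theorem 1. ∎

## VI. Concluding remarks

For Nesterov's method with conventional parameters, the absence of transient growth from rest is fragile. Any fixed relative variation of the Hessian permits growth of order $\kappa^{1/2-2^{-n}}$ in dimension $n$, and this order is sharp. In logarithmic dimension, growth of order $\sqrt\kappa$ occurs even for symmetric problems.

We have not determined the optimal dependence on $\delta$, or whether the logarithm in Theorem 2 is necessary. For exactly even functions in a fixed dimension $n\ge2$, Theorem 2 bounds the exponent from above, but its exact value remains open.

## Appendix

### A. Proof of Lemma 2

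Throughout, $\theta$ is a sufficiently small absolute constant and $t\le N$. Note that $N\nu\le13\theta$.

*The slow mode.* Let $B:=\varepsilon\nu\sum_{t=1}^N\psi(\xi^t)\le26\theta$. By (4), $|W^t|\le B$, and hence $|\eta^t|\le N\nu B\le13\theta B$. Since $\beta^N\ge1-13\theta$,

$$q^N=\nu\sum_{t=1}^N\beta^{N-t}\big(\varepsilon\psi(\xi^t)\cos\eta^t-\eta^t\big)=(1+O(\theta))B.$$

Thus $|W^N|\ge B/2$ and $|\eta^t|\le|W^N|/4$.

*Decay of the fast mode.* Put $\gamma_t:=\varepsilon\sin\eta^t$. Then $\gamma_t=O(\theta)$ and $\gamma_t-\gamma_{t-1}=O(\theta\omega^2)$. Define

$$V_t(\xi):=\tfrac12\xi^2-\gamma_t\psi(\xi),\qquad H_t:=\tfrac12(p^t)^2+V_t(\xi^t).$$

Because $0\le\psi(\xi)\le\xi^2/2$ and $|\psi'(\xi)|\le|\xi|$, we have $H_t=\frac12(1+O(\theta))|Z^t|^2$ and $V_t'(\xi)=(1+O(\theta))\xi$. Squaring the relation $\beta p^{t-1}=p^t+\omega V_t'(\xi^t)$ and expanding $V_t$ about $\xi^t$ give

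$$\begin{aligned}\tfrac12\beta^2(p^{t-1})^2&=\tfrac12(p^t)^2+\omega p^tV_t'(\xi^t)+\tfrac12\omega^2V_t'(\xi^t)^2,\\ V_t(\xi^{t-1})&=V_t(\xi^t)-\omega p^tV_t'(\xi^t)+\tfrac12(1+O(\theta))\,\omega^2(p^t)^2.\end{aligned}$$

Adding these equations and using $1-\beta\le\theta\omega^2$, we obtain

$$(1+O(\theta\omega^2))\,H_{t-1}=(1+\omega^2+O(\theta\omega^2))\,H_t.$$

Therefore

$$1+\omega^2/2\ \le\ H_{t-1}/H_t\ \le\ 1+2\omega^2.\tag{12}$$

In particular, $|Z^N|^2\le(1+O(\theta))\,\mathrm e^{-4}<1/16$.

*The transferred impulse.* For $t\le N_0:=\lfloor1/(10\omega^2)\rfloor$, inequality (12) gives $0.8\le|Z^t|^2\le1+O(\theta)$. Since $\omega\le\theta$,

$$p^t\xi^t-p^{t-1}\xi^{t-1}=(p^t-p^{t-1})\xi^t+\omega p^{t-1}p^t=\omega\big((p^t)^2-(\xi^t)^2+O(\theta)\big).$$

Sum over $1\le t\le N_0$ and divide by $\omega N_0$. The averages of $(p^t)^2$ and $(\xi^t)^2$ differ by $O(\theta)$, so the latter is at least $0.4-O(\theta)$. Hence $|\xi^t|\ge1/2$ for at least $N_0/10$ of these times. At each such time, $\psi(\xi^t)\ge1-\cos\frac14>\frac1{40}$. It follows that $B\ge\varepsilon\theta/8000$, and we may take $c_1=\theta/16000$. ∎

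### B. Proof of Lemma 3

*Construction.* Fix a smooth function $\chi$ supported in $[1,2]$ with $\int\chi(\zeta)^2\,d\zeta/\zeta=1$. Set

$$t_0:=M^3,\qquad T:=\lfloor\sqrt\kappa/M\rfloor\ge t_0,\qquad\ell(t):=\big(t_0^4+(t-t_0)_+^4\big)^{1/4},\qquad\lambda(t):=M/\ell(t).$$

The function $\ell$ is $C^3$, nondecreasing, and $1$-Lipschitz. It satisfies

$$\tfrac12\max\{t,t_0\}\le\ell(t)\le\max\{t,t_0\},\qquad|\ell^{(i)}|\le C\ell^{1-i}\quad(i\le3).$$

Take all frequencies $\omega_k=2M^{-2}\mathrm e^{-(k-1)/M^2}$, $k\ge1$, that are at least $M/T$. There are $O(M^2\log\kappa)$ of them. They satisfy $\omega_k\ge M^2/\sqrt\kappa$, so $1-\beta\le2\omega_k/M^2$. For $0\le t\le T$ and any $C^1$ function $G$ supported in $[1,2]$, the Riemann sum estimate gives

$$M^{-2}\sum_kG\big(\omega_k/\lambda(t)\big)=\int G(\zeta)\,\frac{d\zeta}\zeta+O\big(M^{-2}\|G'\|_\infty\big).\tag{13}$$

Let $u_k^t$ be the position of the free oscillator with frequency $\omega_k$ and $u_k^0=u_k^1=1$. Write $\partial$ for the backward difference in $t$, and define

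$$a_k(t):=M^{-1}\chi\big(\omega_k/\lambda(t)\big),\qquad\xi_k^t:=a_k(t)u_k^t,\qquad p^t:=\Omega^{-1}\partial\xi^t.$$

Then $p^1=0$. Set $d^1=0$, and define $d^t$ for $t\ge2$ so that item 1 holds. Substitution gives

$$-\omega_k^2d_k^t=\partial a_k(t)\big(2\beta\,\partial u_k^{t-1}+(1-\beta)u_k^{t-1}\big)+\beta\,\partial^2a_k(t)\,u_k^{t-2}.$$

In particular, $d^t=0$ for $t\le t_0$. Finally, set $\phi_1:=0$ and $\phi_t:=\phi_{t-1}+\langle d^t,\partial\xi^t\rangle$.

*Size estimates.* By (3) and (4), $|\partial^iu_k^t|\le2\omega_k^i$ for $i\le2$. For $i\le3$, we have $\|\partial^ia(t)\|\le C(\lambda(t)/M)^i$. These vectors are supported on $O(M^2)$ frequencies, all within a constant factor of $\lambda(t)$. Hence

$$\|\partial^i\xi^t\|\le C\lambda(t)^i\quad(i\le2),\qquad\|d^t\|\le\frac CM,\qquad\|\partial d^t\|\le\frac{C\lambda(t)}M.\tag{14}$$

By (4), the complex amplitude of $u_k$ obeys $Z^t=\mathrm e^{\mathrm i\omega_k}Z^{t-1}+O(\omega_k/M^2)$. If $a_k(t)\ne0$, then $\omega_kt\le4M$, so $Z^t=\mathrm e^{\mathrm i\omega_kt}+O(1/M)$. Up to errors of norm $O(1/M)$, we therefore have

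$$\xi^t=\big(a_k(t)\cos\omega_kt\big)_k,\qquad p^t=\big(-a_k(t)\sin\omega_kt\big)_k.\tag{15}$$

Together with (13), this gives $\|\xi^t\|^2+\|p^t\|^2=1+O(1/M)$.

Squaring $\beta p^{t-1}=p^t+\Omega(\xi^t+d^t)$ and using (14) yields

$$\partial\big(\phi_t+\tfrac12\|\xi^t\|^2+\tfrac12\|p^t\|^2\big)=O\big(\lambda(t)^2+1-\beta\big).$$

Since $\sum_{t\ge1}\lambda(t)^2\le5/M$ and $T(1-\beta)\le2/M$, we conclude that

$$|\phi_t|\le C/M\qquad(1\le t\le T).\tag{16}$$

*Correlations.* Let $1\le s\le t\le T$ with $t\ge t_0$, and put $\Delta:=\lambda(t)(t-s)$ and $r:=\lambda(t)/\lambda(s)\le1$. Insert (15) into $\langle\xi^t,\xi^s\rangle$, expand the product of cosines, and apply (13) with $\|G'\|_\infty=O(M)$. The term with frequency $\lambda(t)(t+s)\in[M,4M]$ is $O(1/M)$ by integration by parts. Thus

$$2\langle\xi^t,\xi^s\rangle=\int\chi(\zeta)\chi(r\zeta)\cos(\Delta\zeta)\,\frac{d\zeta}\zeta+O(1/M).\tag{17}$$

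In particular, both $\|\xi^t\|^2$ and $\|p^t\|^2$ equal $\frac12+O(1/M)$ for $t\ge t_0$.

Item 2 now follows from

$$\|\Omega^{-1}\xi^1\|\le\frac2{\lambda(1)}=2M^2,\qquad\|\Omega^{-1}\xi^T\|\ge\frac{\|\xi^T\|}{2\lambda(T)}\ge\frac T{8M}.$$

*Verification of (6).* If both times are at most $t_0$, the prescribed values and gradients vanish, so (6) is trivial. By (14) and (16), condition (6) also holds with $\Gamma=O(1/M)$ for any two points whose distance is at least a positive absolute constant. Let $s<t$ or $s=t$, with $t\ge t_0$, and fix a small absolute constant $\Delta_0\in(0,1]$.

Suppose first that $\Delta\le\Delta_0$. Then $\lambda\le2\lambda(t)$ on $[s,t]$. The vector $p^t$ is supported on frequencies at least $\lambda(t)$, so $\|\partial\xi^t\|=\|\Omega p^t\|\ge\lambda(t)/2$. By (14) and the choice of $\Delta_0$,

$$\|\xi^t-\xi^s\|\ge\Delta/2-C\Delta^2\ge\Delta/4,\qquad\|\xi^t+\xi^s\|\ge2\|\xi^t\|-C\Delta\ge1.$$

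The second inequality handles points of opposite sign. For points of the same sign, (14) gives $\|d^\tau-d^{\tau'}\|\le C\Delta/M$ for all $\tau,\tau'\in[s,t]$. Hence

$$\phi_t-\phi_s-\langle d^{\tau'},\xi^t-\xi^s\rangle=\sum_{\tau=s+1}^t\langle d^\tau-d^{\tau'},\partial\xi^\tau\rangle=O(\Delta^2/M).$$

Taking $\tau'=s$ and $\tau'=t$ proves (6) for these pairs.

Suppose next that $\Delta\ge\Delta_0$. By the Cauchy–Schwarz inequality, the square of the integral in (17) is at most

$$\int\chi(\zeta)^2\cos^2(\Delta\zeta)\,\frac{d\zeta}\zeta.$$

This expression is continuous in $\Delta$, is less than $1$ for $\Delta>0$, and tends to $\frac12$ as $\Delta\to\infty$. It is therefore at most $1-c$ on $[\Delta_0,\infty)$. For large $M$, we obtain $\langle\xi^t,\xi^t\pm\xi^s\rangle\ge c$, and hence $\|\xi^t\pm\xi^s\|\ge c$. This proves item 3. ∎

### C. Proof of Lemma 4

Smoothness gives $\|g^t\|^2\le2f(y^t)$. Since $v^0=-g^0$, we have $E_0\le2f(x^0)\le1$. Convexity and smoothness [3, Theorem 2.1.5] also give

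$$\begin{aligned}f(y^{t+1})&\le f(y^t)+\langle g^{t+1},y^{t+1}-y^t\rangle-\tfrac12\|g^{t+1}-g^t\|^2\\&=f(y^t)+\beta\langle g^{t+1},v^t\rangle-\tfrac12\|g^{t+1}\|^2-\tfrac12\|g^t\|^2.\end{aligned}$$

Adding $\frac12\|v^{t+1}\|^2=\frac12\|\beta v^t-g^{t+1}\|^2$ proves (7).

Because $\|g^\tau\|^2+\|v^\tau\|^2\le2E_\tau$, for $\tau\le t$ we have

$$\|y^{\tau+1}-y^\tau\|\le2\sqrt{E_\tau}\le2E_\tau/\sqrt{E_t}.$$

Summing proves the first bound in (8). It also gives $|\langle v^t,y^t\rangle|\le3A_t$.

For the second bound, let $U_\tau:=\langle v^\tau,y^\tau-z\rangle$. Convexity gives $U_0\le f(z)$ and

$$U_\tau=\beta U_{\tau-1}+\beta\langle v^{\tau-1},y^\tau-y^{\tau-1}\rangle+\langle g^\tau,z-y^\tau\rangle\le\beta U_{\tau-1}+3E_{\tau-1}+f(z).$$

Since $(t+1)f(z)\le4(t+1)E_t\le4A_t$, we obtain $U_t\le7A_t$. Therefore $-\langle v^t,z\rangle=U_t-\langle v^t,y^t\rangle\le10A_t$. ∎

### D. Proof of Lemma 5

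Write $h=h_j$, and let $P$ be the orthogonal projection onto $S^\perp$. For $t\in I_j$, both $\|Py^t\|$ and $\|Px^{t+2}\|$ are at most $\sigma r$.

Suppose that $b\in I_j$ satisfies $A_b\le R\sqrt h/50$. For $a\le t\le b$, the bounds in (8) give

$$\|y^t\|\le0.08R,\qquad\|(I-P)v^t\|\le10A_t/R\le0.2\sqrt h.$$

Thus $(I-P)y^t\in0.08K_j$, and convexity gives

$$f(y^t)\le f\big((I-P)y^t\big)+\langle g^t,Py^t\rangle\le0.08h+\sigma r\|g^t\|.$$

Since $E_t>h/4$, it follows that

$$0.15h\ \le\ \sigma r\|g^t\|+\tfrac12\|Pv^t\|^2.\tag{18}$$

Let $N:=b-a$, and suppose that $N\ge1$. All sums below run over $a<t\le b$. By (7), the inequality $(1-\beta)^2\le1-\beta^2$, and the Cauchy–Schwarz inequality,

$$\sum\|g^t\|\le\sqrt{2Nh},\qquad\sum(1-\beta)\|v^{t-1}\|\le\sqrt{2Nh}.$$

Summation by parts gives

$$\begin{aligned}\sum\|Pv^t\|^2&=\langle v^b,Px^{b+2}\rangle-\langle v^a,Px^{a+2}\rangle+\sum\big\langle g^t+(1-\beta)v^{t-1},Px^{t+1}\big\rangle\\&\le4\sigma r\sqrt{2Nh}.\end{aligned}$$

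Summing (18) now yields $0.15Nh\le3\sigma r\sqrt{2Nh}$, that is, $Nh\le800\sigma^2r^2$. Consequently, including the case $N=0$,

$$\sum_{t=a}^bE_t\le h+800\sigma^2r^2.$$

If $b+1\in I_j$, this bound and (9) imply $A_{b+1}\le R\sqrt h/50$. Condition (9) also gives $A_a\le R\sqrt h/50$. Induction on $b$ therefore covers all of $I_j$ and proves both assertions. ∎
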